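# Worst-Case Exponents for Non-Adaptive Approximation of Stationary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for the stationary distribution of a Markov chain can need exponentially many steps. We determine the exponent for irreducible aperiodic chains with at most $n$ states whose positive transition probabilities are at least $p\le 1/4$. We consider linear iterations in exact arithmetic whose coefficients depend only on $n$, $p$, and the precision $\varepsilon\le 1/10$. Up to factors polynomial in $n$, $\log(1/p)$, and $\log(1/\varepsilon)$, plain iteration needs $p^{-(n-1)}$ steps, the best damped iteration needs $p^{-\lfloor n/2\rfloor}$, and the best iteration with arbitrary coefficients needs $p^{-E(n)}$, for an explicit $E(n)\in(n/3-1,\,n/3]$. The last result rests on a multi-scale refinement of the Dmitriev–Dynkin bound on eigenvalues of stochastic matrices.

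## 1 Introduction

The *stationary distribution* of a Markov chain (MC) gives the long-run fraction of time spent in each state. For large chains, it is usually approximated by applying the transition matrix repeatedly.

Meggendorfer [14] showed that stopping such an iteration once it changes little can produce wrong answers. For a bottom strongly connected component (BSCC), he instead computes each stationary probability as a *mean payoff*, which yields correct lower and upper bounds at every step. He notes that the iteration may take exponentially long and that the readily available a-priori bound is crude.

We ask how far this worst case can be improved. Mean payoff bounds remain valid when the iterates are averaged, over-relaxed, or combined with momentum. Hence there is a large family of equally sound methods, and we determine the best worst case among those whose coefficients are fixed in advance.

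The answer has two unexpected features. First, adding self-loops, which [14] does only to remove periodicity, takes roughly the square root of the worst-case step count even on aperiodic chains. Second, Chebyshev acceleration suggests that one more square root, and thus the exponent $n/4$, might be possible. The true exponent is about $n/3$. The obstruction comes from a family of chains whose slow modes rotate, at different angles on different time scales.

### 1.1 Contributions

Our results concern a single BSCC, exact arithmetic, and coefficients that depend only on $n$, $p\le1/4$, and $\varepsilon\le1/10$. In this setting, and up to the polynomial factors in Theorem 1, we

- prove that every linear iteration needs $p^{-E(n)}$ steps, where $E(n)\approx n/3$ (Theorem 7),
- match this bound by explicit step sizes that preserve the sound bounds of [14] (Theorem 8),
- locate the eigenvalues near $1$ at every scale (Theorem 3 and Lemma 4), and
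- show that the exponents of plain and damped iteration are $n-1$ and $\lfloor n/2\rfloor$ (Theorems 5 and 6).

### 1.2 Related Work

Closest is the work of Coles and Pavlov [4, Thm. 5.1], who bound the mixing time of the same class of chains by $2n^3p^{-12n}\ln(4np^{-2n})$. Theorem 5 replaces the exponent $12n$ by the optimal $n-1$. Haddad and Monmege [10] give exponential bounds for reachability, and Mertens et al. [15] compute stationary distributions soundly through expected visiting times.

Value iteration has been accelerated under assumptions on the spectrum [1, 9]. The lower bounds of [9, 13] allow adaptive coefficients, but use more states than iterations. They therefore do not reach the exponential regime.

The eigenvalues of stochastic matrices of a given size were studied by Dmitriev and Dynkin [6] and Karpelevich [12]; see also Kellogg and Stephens [11]. These results do not involve a smallest probability.

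Several of our tools are classical: path bounds and $L^2$ contraction [5, 8], observing a chain only on its metastable states [2], and Carleman's differential inequality [3]. So are the principle that the shape of the spectrum governs polynomial iterations [7, 16] and the passage from eigenvalues to convergence at a cost depending on the dimension [18]. The upper bound in Theorem 6 is elementary and may be folklore.

## 2 Preliminaries

**Markov Chains.** We identify an MC on a state set $S$ with its row-stochastic matrix $P$. Distributions are row vectors and functions are column vectors. Throughout, $n\ge2$, $0<p\le1/4$, $0<\varepsilon\le1/10$, and $\ell=n\log_2(1/p)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Let $\mathcal M(n,p)$ be the set of irreducible aperiodic MCs with at most $n$ states whose positive entries are at least $p$. For such a chain, $\pi$ is the stationary distribution, $\Pi$ is the matrix with all rows equal to $\pi$, and $L=I-P$. Every eigenvalue $z$ of $L$ satisfies $|1-z|\le1$. The eigenvalue $0$ is algebraically simple, with spectral projection $\Pi$.

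**Flows and Energy.** The *flow* of a transition is $F(x,y)=\pi(x)P(x,y)$. Since $\pi(y)\ge F(x,y)$, the $i$-th transition of any path from $x$ has flow at least $\pi(x)p^i$. For complex functions, let $\langle f,g\rangle=\sum_x\pi(x)\overline{f(x)}g(x)$, with norm $\|\cdot\|$. The *energy* of $f$ is

$$D(f)=\operatorname{Re}\langle f,Lf\rangle=\tfrac12\sum_{x,y}F(x,y)|f(x)-f(y)|^2 .$$

In particular, $\sqrt D$ is a seminorm.

**Iteration Schemes.** A *scheme* with $t$ steps is a real polynomial $q$ of degree at most $t$ with $q(0)=1$. Equivalently, $q(L)=\sum_{j\le t}c_jP^j$ with $\sum_jc_j=1$. The scheme is *plain* if $q(L)=P^t$, and *damped* if all $c_j\ge0$. Damped schemes include added self-loops, Cesàro averaging, and anchoring. General schemes also include momentum and Chebyshev iteration. The error of a scheme is

$$\operatorname{err}(q,P)=\max_{x,y}|q(L)(x,y)-\pi(y)| .$$

Read by rows, this is the error of the corresponding power method from its worst initial state. Read by columns, it describes the method of [14]. Indeed, $\Delta=q(L)\mathbf 1_{\{s\}}$ satisfies $\pi\Delta=\pi(s)$, so

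$$\min\Delta\le\pi(s)\le\max\Delta .$$

For the plain scheme, $\Delta$ is the increment of the mean payoff iteration in [14, Alg. 1], started from zero. For any scheme, the widest of these intervals has width between $\operatorname{err}(q,P)$ and $2\operatorname{err}(q,P)$.

> **Problem Statement.** For each class of schemes, find the least $T$ such that a single scheme with $T$ steps has $\operatorname{err}(q,P)\le\varepsilon$ for all $P\in\mathcal M(n,p)$.

We call these numbers $T_{\rm plain}$, $T_{\rm damped}$, and $T_{\rm any}$. For $k\ge2$, define

$$\theta_k=\frac\pi2-\frac\pi k,\qquad a_k=\frac{\pi}{2(\pi-\theta_k)}=\frac{k}{k+2},\qquad E(n)=\sum_{h=1}^{\lfloor n/2\rfloor}a_{\lfloor n/h\rfloor}.$$

**Theorem 1.** *For $n\ge2$, $p\le1/4$, and $\varepsilon\le1/10$, each of the three numbers satisfies*

$$\Omega\big(n^{-3}p^{-e}\big)\le T\le O\big(\ell^{10}\,p^{-e}\ln(1/\varepsilon)\big)$$

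*with the following exponent $e$.*

| | $T_{\rm plain}$ | $T_{\rm damped}$ | $T_{\rm any}$ |
|---|---|---|---|
| $e$ | $n-1$ | $\lfloor n/2\rfloor$ | $E(n)$ |

*Moreover, $n/3-1<E(n)\le n/3$.*

*Proof.* The bounds on $T$ are Theorems 5–8. For the last claim, set $a_1=0$, so that $E(n)=\sum_{k\ge2}(a_k-a_{k-1})\lfloor n/k\rfloor$. The weights $a_k-a_{k-1}$ are positive and sum to $1$, and

$$\sum_{k\ge2}\frac{a_k-a_{k-1}}k=\sum_{k\ge2}\frac{a_k}{k(k+1)}=\sum_{k\ge2}\frac1{(k+1)(k+2)}=\frac13.\qquad\square$$

## 3 Building Blocks

Intuitively, a region that is left at rate $p^h$ needs $h$ states. At most $n/h$ such regions fit into the chain, so on long time scales it behaves like a much smaller chain. We first make this precise, then deduce where the eigenvalues lie, and finally construct chains that realize the extreme cases.

### 3.1 Few States Are Slow

For $k\ge1$, let $\tau_k=16n\,p^{-\lfloor n/(k+1)\rfloor}$.

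**Lemma 2.** *For $P\in\mathcal M(n,p)$ and $k\ge1$, there is a set $A\subseteq S$ with $1\le|A|\le k$ such that $\|u\|^2\le\tau_kD(u)$ for every $u$ vanishing on $A$.*

*Proof.* Let $h=\lfloor n/(k+1)\rfloor$, and let $B(x)$ be the set of states reachable from $x$ in at most $h$ steps. By irreducibility, $B(x)=S$ or $|B(x)|\ge h+1$. Go through the states by decreasing $\pi$, adding $x$ to $A$ if $B(x)$ is disjoint from $B(a)$ for all previously added $a$. Since $(k+1)(h+1)>n$, we get $|A|\le k$.

For $y\in B(x)$, Cauchy–Schwarz along a shortest path gives

$$\pi(x)|u(x)-u(y)|^2\le\Big(\sum_{i=1}^hp^{-i}\Big)\cdot2D(u)\le4p^{-h}D(u).$$

For $x\notin A$, there are $a\in A$ with $\pi(a)\ge\pi(x)$ and $y\in B(x)\cap B(a)$. Apply the inequality to $(x,y)$ and to $(a,y)$. As $u(a)=0$, we obtain $\pi(x)|u(x)|^2\le16p^{-h}D(u)$. Summing over $x$ proves the claim. $\square$

### 3.2 Locating the Eigenvalues

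For a chain with $k$ states, the non-zero eigenvalues of $L$ satisfy $|\arg z|\le\theta_k$ [6]. We show that all sufficiently small eigenvalues of a larger chain nearly obey the same bound.

**Theorem 3.** *Let $P\in\mathcal M(n,p)$ and let $z\ne0$ be an eigenvalue of $L$. Then $|z|\ge1/\tau_1$ and $|\arg z|\le\theta_n$. For every $k\ge2$ with $\tau_k|z|\le1/64$,*

$$|\arg z|\le\theta_k+5\sqrt{\tau_k|z|}.$$

*Proof.* Let $Lf=zf$ with $\|f\|=1$. Then $\pi f=0$ and $D(f)=\operatorname{Re}z$. Lemma 2 with $k=1$ and $A=\{a\}$ gives $1\le\|f-f(a)\|^2\le\tau_1|z|$.

Now take $A$ from Lemma 2 for some $k\ge2$. Let $P^*(x,y)=\pi(y)P(y,x)/\pi(x)$ be the time reversal, so that $L^*=I-P^*$ is the adjoint of $L$. Define $g(x)$ as the expected value of $f$ at the first visit of $P^*$ to $A$, starting from $x$. Then $g=f$ on $A$ and $L^*g=0$ outside $A$. Thus $\langle g,L(f-g)\rangle=0$, that is,

$$\langle g,Lg\rangle=z\langle g,f\rangle.\tag{1}$$

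Let $Q$ be the first-return chain of $P^*$ on $A$. The complex conjugate of the left side of (1) is

$$\langle g,L^*g\rangle=\sum_{a,b\in A}\pi(a)Q(a,b)\,\overline{f(a)}\,\big(f(a)-f(b)\big).$$

The restriction of $\pi$ to $A$ is invariant for $Q$. Hence $\pi(a)Q(a,b)$ is a circulation, and thus a non-negative combination of simple cycles of lengths $m\le k$.

Each cycle contributes a value of the quadratic form of $I-C_m$, where $C_m$ is the cyclic shift. This matrix is normal, with eigenvalues $1-e^{2\pi ij/m}$. All of them lie in the convex cone $\{\zeta:|\arg\zeta|\le\theta_k\}\cup\{0\}$, and therefore so does $\langle g,Lg\rangle$. The same argument with $A=S$ and $g=f$ gives $|\arg z|\le\theta_n$.

It remains to show that $\langle g,f\rangle$ is close to $1$. Let $\delta=\|f-g\|$ and $\eta=\sqrt{\tau_k|z|}\le1/8$. Then $|\langle g,f\rangle-1|\le\delta$, and (1) gives $D(g)\le|z|(1+\delta)$. Since $f-g$ vanishes on $A$,

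$$\delta\le\sqrt{\tau_k}\Big(\sqrt{D(f)}+\sqrt{D(g)}\Big)\le\eta\,(2+\delta/2).$$

Thus $\delta\le3\eta<1$ and $|\arg\langle g,f\rangle|\le\arcsin\delta\le5\eta$. The claim follows from (1). $\square$

### 3.3 Rings of Wells

The chain $W(k,h,y)$ has states $(j,i)$ with $j\in\mathbb Z_k$ and $0\le i<h$. From $(j,i)$, it climbs to $(j,i+1)$ with probability $y$ and falls to $(j,0)$ otherwise, where $(j,h)$ means $(j+1,0)$. It thus consists of $k$ wells of depth $h$ in a directed ring. It belongs to $\mathcal M(n,p)$ whenever $k\ge2$, $kh\le n$, and $p\le y\le1/2$.

**Lemma 4.** *Let $h\ge1$, $2\le k\le n/h$, and $4p^h\le r\le\min\{4p^{h-1},1/(100n^2)\}$. For some $P\in\mathcal M(n,p)$, the matrix $L$ has an eigenvalue $z$ with*

$$|z|=r,\qquad\theta_k-4nr\le|\arg z|\le\pi/2,$$

*such that $|q(z)|\le\frac52k\cdot\operatorname{err}(q,P)$ for every scheme $q$.*

*Proof.* Take $P=W(k,h,y)$. Write $w=y^h$ and $\lambda=1-z$, and let $\omega$ be the root of unity with argument $2\pi/k$. For $\lambda\notin\{0,y\}$, consider the row vector $g(j,i)=\omega^{-j}(y/\lambda)^i$. The equation $gP=\lambda g$ holds at all states with $i\ge1$. At $i=0$ it reads

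$$(1-y)\sum_{i<h}(y/\lambda)^i+\omega\lambda(y/\lambda)^h=\lambda .$$

After summing the geometric series, we see that this holds whenever

$$z=\Psi_y(z):=\frac{(1-y)\,w\,(1-\omega)}{(1-z)^h-\omega w}.\tag{2}$$

Let $w$ range over $[p^h,nr]$. Since $r\le16\cdot4^{-h}$, we have $nr\le\sqrt r/4\le2^{-h}$, so $p\le y\le1/2$.

On the disc $|z|\le4nr$, the denominator in (2) differs from $1$ by at most $2h|z|+w\le1/20$. Using $4/k\le|1-\omega|\le2$, we find that

$$w/n\le|\Psi_y|\le4w,\qquad|\Psi_y'|\le3wh\le\tfrac12$$

on this disc. Hence $\Psi_y$ is a contraction of the disc, and its fixed point $z$ depends continuously on $y$. We have $|z|\le r$ at $w=p^h$ and $|z|\ge r$ at $w=nr$, so we can choose $y$ with $|z|=r$.

For this choice, the denominator is within $2nr$ of $1$, so its argument is at most $4nr$ in absolute value. Together with $|\arg(1-\omega)|=\theta_k$, this gives the lower bound on $|\arg z|$. The upper bound holds for every non-zero eigenvalue.

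Finally, the entries of $g$ sum to zero, so $g(q(L)-\Pi)=q(z)g$. Evaluate this at $(0,0)$ and use $\|g\|_1\le k/(1-y/|\lambda|)\le\frac52k$. $\square$

## 4 The Three Exponents

### 4.1 Plain Iteration

The worst chains for plain iteration are nearly periodic. Almost all of their states serve to make a single parity-breaking transition rare.

**Theorem 5.** $\ \frac18p^{-(n-1)}\le T_{\rm plain}\le O\big(n^5p^{-(n-1)}(\ell+\ln(1/\varepsilon))\big)$.

*Proof.* For the lower bound, take the states $0,\dots,n-1$. State $0$ moves to $1$. With probability $1-p$, a state $i\ge1$ moves to $(i+1)\bmod2$. With probability $p$, it moves to $i+1$ if $i<n-1$, and to $i\bmod2$ if $i=n-1$.

Only this last transition preserves parity. The chain is irreducible and has both even and odd cycles, so it lies in $\mathcal M(n,p)$. We have $\pi(i)=p^{i-1}\pi(1)$ for $i\ge1$ and $(1-p)\pi(1)\le\pi(0)\le\pi(1)$. Hence $\pi(0),\pi(1)\ge1/4$.

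Starting from $0$, using the exceptional transition takes $n-1$ consecutive steps of probability $p$. At time $t$, one of the states $0,1$ therefore has probability at most $tp^{n-1}$. The error is thus at least $1/4-tp^{n-1}$.

For the upper bound, let $s$ maximize $\pi$, and put $m=n^2$ and $\phi=p^{n-1}/n$. We claim that every state is reached from $s$ by a path of length exactly $m$ whose flows are all at least $\phi$.

If $s$ has a self-loop, wait there and then follow a shortest path. Otherwise, *every* transition has flow at least $\phi$: either $s$ has two successors, so that all states are within distance $n-2$ of $s$, or the first step from $s$ has probability $1$. In this case, the claim follows from Wielandt's theorem, which states that $P^j$ is positive for $j\ge(|S|-1)^2+1$ [17].

Let $\pi f=0$ and $f_j=P^jf$. By stationarity,

$$\|f_j\|^2-\|f_{j+1}\|^2=\sum_{x,y}F(x,y)\,|f_j(y)-f_{j+1}(x)|^2 .$$

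Along one of our paths $s=x_0,\dots,x_m=y$, the terms $f_{m-i}(x_i)-f_{m-i+1}(x_{i-1})$ sum to $f(y)-f_m(s)$. Cauchy–Schwarz yields

$$\|f\|^2\le\max_y|f(y)-f_m(s)|^2\le\frac m\phi\big(\|f\|^2-\|f_m\|^2\big).$$

So every $m$ steps multiply $\|f\|^2$ by at most $1-\phi/m$. Take $f=\mathbf 1_Y-\pi(Y)$ for any $Y\subseteq S$. Since $\pi(x)\ge\phi$ for all $x$, we obtain $|P^t(x,Y)-\pi(Y)|\le\varepsilon$ for $t=m\lceil(m/\phi)\ln(1/(\varepsilon^2\phi))\rceil$. $\square$

### 4.2 Damped Iteration

Self-loops destroy near-periodicity. What remains is the need to balance two wells, which have to share the $n$ states.

**Theorem 6.** *With $h=\lfloor n/2\rfloor$, we have $\frac14p^{-h}\le T_{\rm damped}\le n^2\lceil2p^{-h}\ln(1/\varepsilon)\rceil$. The upper bound is achieved by iterating $K=(I+P)/2$.*

*Proof.* In $W(2,h,p)$, we have $\pi(j,i)\propto p^i$ and thus $\pi(1,0)\ge3/8$. The probability of reaching $(1,0)$ from $(0,0)$ within $t$ steps is at most $tp^h$. Every damped scheme with $t$ steps therefore has error at least $3/8-tp^h$.

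For the upper bound, let $m=n^2$ and write $K^m=\sum_i\gamma_iP^i$. The binomial weights $\gamma_i$ are unimodal and at most $1/n$.

From any state, either all states or more than $n/2$ states are reachable within $h$ steps. So any two states $x,x'$ reach a common state $y$, say in $j$ and $j'$ steps with $j\le j'\le h$. Both $K^m(x,\cdot)$ and $K^m(x',\cdot)$ dominate the measure

$$p^h\sum_{i\ge0}\min(\gamma_{i+j},\gamma_{i+j'})\,P^i(y,\cdot).$$

By unimodality, the minima summed over all $i\in\mathbb Z$ give at least $1-(j'-j)/n$. The indices $i<0$ contribute at most $j/n$. Hence the measure has mass at least $p^h/2$.

Consequently, $K^m$ contracts the total variation distance between distributions by a factor of $1-p^h/2$, which gives the bound. $\square$

*Remark.* This contraction also tells us when a small change between iterates is a safe reason to stop. Since $\|v-vK^m\|_1\le\frac m2\|v-vP\|_1$, every distribution $v$ satisfies

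$$\|v-\pi\|_1\le n^2p^{-\lfloor n/2\rfloor}\|v-vP\|_1 .$$

The exponent is optimal. In $W(2,h,p)$, let $v$ be $\pi$ conditioned on one well. Then $\|v-vP\|_1\le2p^h$, while $\|v-\pi\|_1=1$.

### 4.3 Arbitrary Coefficients

By Lemma 4, a successful scheme must be small at eigenvalues of every scale, while $q(0)=1$. Between the radii $p^h$ and $p^{h-1}$, these eigenvalues have arguments close to $\pm\theta_k$, where $k=\lfloor n/h\rfloor$.

The function $\ln|q|$ can thus be large only on arcs of angle at most about $2(\pi-\theta_k)$. This forces it to grow like $|z|^{a_k}$, that is, by a factor of $p^{-a_k}$ across this scale. The product over all scales is $p^{-E(n)}$. On the other hand, $\ln|q|\le O(t)$ on the unit circle.

**Theorem 7.** $\ T_{\rm any}\ge\Omega\big(n^{-3}p^{-E(n)}\big)$.

The proof is given in Appendix A.1.

Theorem 3 shows that there are no substantially worse eigenvalues. To match the lower bound, it is even enough to vary the weight of the added self-loop from step to step, provided that it may be negative.

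> **Algorithm 1.** Relaxed mean payoff iteration
>
> **Input:** MC $P$, state $s$, step sizes $\beta_1,\dots,\beta_t>0$
> **Output:** an interval containing $\pi(s)$
>
> 1. $\Delta\gets\mathbf 1_{\{s\}}$
> 2. **for** $i=1,\dots,t$ **do** $\Delta\gets(1-\beta_i)\Delta+\beta_iP\Delta$
> 3. **return** $[\min\Delta,\max\Delta]$

The algorithm implements the scheme $q(z)=\prod_i(1-\beta_iz)$ and stores two vectors. Its output is correct for any step sizes, so only the width of the interval depends on their choice.

**Theorem 8.** *There are explicit positive step sizes $\beta_1,\dots,\beta_t$, depending only on $n,p,\varepsilon$, with $t=O\big(\ell^{10}p^{-E(n)}\ln(1/\varepsilon)\big)$, whose scheme has error at most $\varepsilon$ on all of $\mathcal M(n,p)$.*

The construction and proof are given in Appendix A.2.

## 5 Conclusion

For a single BSCC, we determined how far fixed coefficients can improve the worst case of the iteration in [14]. Damping lowers the exponent from $n-1$ to $\lfloor n/2\rfloor$, over-relaxation lowers it to $E(n)\approx n/3$, and no non-adaptive linear scheme has a smaller exponent.

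The lower bound does not apply to methods that adapt their coefficients to the chain. In exact arithmetic, Krylov methods can solve the equations outright with $O(n)$ products. Also, our step sizes can be exponentially large, and we make no claim about their numerical stability. It would be interesting to know which exponent is achievable under rounding errors.

## A Proofs

### A.1 Proof of Theorem 7

Let $q$ have degree $t$ and error at most $1/10$ on $\mathcal M(n,p)$. For $y\in[1/4,1/2]$, the matrix $L$ of $W(2,1,y)$ has eigenvalue $2y$ with left eigenvector $(1,-1)$. As in Lemma 4, this gives $|q|\le1/5$ on $[1/2,1]$. In particular, $t\ge1$.

By Bernstein's inequality, a polynomial of degree $t$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|\zeta|+1)^t$ at every $\zeta\in\mathbb C$. With $\zeta=4z-3$, we get

$$|q(z)|\le15^t\quad\text{for }|z|\le1.\tag{3}$$

Set $r_0=4p^{\lfloor n/2\rfloor}$, $r_1=1/(100n^2)$, $x_0=\ln(16nr_0)$, and $x_1=\ln r_1$. If $x_0+1>x_1$, then $p^{-E(n)}\le p^{-\lfloor n/2\rfloor}=O(n^3)$, and the theorem follows from $t\ge1$. So assume $x_0+1\le x_1$.

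Define

$$u(z)=\max\{0,\ln(|q(z)|/n)\},\qquad\mu(x)=\int_0^{2\pi}u(e^{x+i\varphi})^2\,d\varphi .$$

The function $u$ is harmonic where it is positive, and the curve $|q|=n$ has measure zero. Moreover, $u^2$ has a locally Lipschitz gradient. In the coordinates $(x,\varphi)$, its Laplacian equals $2(u_x^2+u_\varphi^2)$ almost everywhere. Hence $u^2$ is subharmonic, $\mu$ is non-decreasing and convex, and $\mu'$ is locally Lipschitz, with

$$\mu'=2\int uu_x\,d\varphi,\qquad\mu''=2\int(u_x^2+u_\varphi^2)\,d\varphi\quad\text{a.e.}$$

*Step 1: growth on each scale.* For $r=e^x\in[r_0,4)$, let $h$ be the least integer with $4p^h\le r$, and let $k(x)=\lfloor n/h\rfloor\ge2$. By the definition of $E(n)$,

$$\int_{\ln r_0}^{\ln4}a_{k(x)}\,dx=E(n)\ln(1/p).\tag{4}$$

If $r\le r_1$, Lemma 4 gives a point $z$ with $|z|=r$ and $|q(\bar z)|=|q(z)|\le k(x)/4\le n$. Thus $u$ vanishes at $z$ and $\bar z$. These points cut the circle into arcs of angle at most $2(\pi-|\arg z|)$.

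Wirtinger's inequality states that $\int v'^2\ge(\pi/\alpha)^2\int v^2$ for a function $v$ vanishing at both ends of an interval of length $\alpha$. Applied to these arcs, it gives

$$\int u_\varphi^2\,d\varphi\ge a(x)^2\int u^2\,d\varphi,\qquad\text{where } a(x)=\max\{\tfrac12,\;a_{k(x)}-3ne^x\}.$$

Here we used that $\theta\mapsto\pi/(2(\pi-\theta))$ has derivative at most $2/\pi$ on $[0,\pi/2]$. Since $u_x^2+a^2u^2\ge2auu_x$, we conclude that almost everywhere on $[\ln r_0,x_1]$,

$$\mu''\ge\mu/2\qquad\text{and}\qquad\mu''\ge2a\mu'.\tag{5}$$

*Step 2: the smallest scale.* Lemma 4 with $k=2$, $h=\lfloor n/2\rfloor$, and $r=r_0$ gives a point $z_0$ with $|z_0|=r_0$ and $|q(z_0)|\le1/2$. Apply the maximum principle to the polynomial $(q(z)-1)/z$. It yields a point $z_1$ with $|z_1|=8nr_0$ and $|q(z_1)-1|\ge4n$. Thus $u(z_1)\ge1$.

The Poisson kernel at $z_1$ for the circle of radius $2|z_1|=e^{x_0}$ is at most $3$. By subharmonicity, $\mu(x_0)\ge2\pi/3\ge2$. The first inequality in (5) now gives $\mu'(x_0+1)\ge1$.

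*Step 3: integration.* The interval $[x_0+1,x_1]$ omits a length of $3\ln n+O(1)$ from the integral in (4), whose integrand is at most $1$. The term $3ne^x$ integrates to at most $3nr_1\le1$. So the second inequality in (5) gives

$$\mu'(x_1)\ge\exp\Big(2\int_{x_0+1}^{x_1}a(x)\,dx\Big)=\Omega\big(n^{-6}p^{-2E(n)}\big).$$

On the other hand, convexity and (3) give

$$\mu'(x_1)\le\mu(x_1+1)\le\mu(0)\le2\pi(t\ln15)^2 .$$

Comparing the two bounds proves the theorem. $\square$

### A.2 Proof of Theorem 8

Let $\sigma=1/\ell\le1/(2n)$. For $2\le k\le n$, set

$$\rho_k=\frac{\sigma^2p^{\lfloor n/k\rfloor}}{3200\,n},\qquad s_k=\Big(\frac\sigma8\Big)^2\rho_k,\qquad b_k=\frac{\pi}{2(\pi-\theta_k-2\sigma)} .$$

All three sequences are non-decreasing. Moreover, $1/2\le b_k\le a_k+2\sigma$ and $b_n\le1-1/(2n)$.

*Step 1: a region around the spectrum.* Let

$$Z=\bigcup_{k=2}^n\{\zeta:\rho_k\le|\zeta|\le3,\ |\arg\zeta|\le\theta_k+\sigma\},\qquad d=\sigma\rho_2/2 .$$

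Let $z\ne0$ be an eigenvalue of $L$ for some $P\in\mathcal M(n,p)$. By Theorem 3, $|z|\ge2\rho_2$. Take the largest $k\le n$ with $|z|\ge2\rho_k$.

If $k<n$, then $\tau_k|z|\le2\tau_k\rho_{k+1}=\sigma^2/100$, so Theorem 3 gives $|\arg z|\le\theta_k+\sigma/2$. The same bound holds if $k=n$. As $d\le\sigma|z|/4$ and $|z|\le2$, the closed disc of radius $d$ around $z$ lies in $Z$.

*Step 2: placing the roots.* Put

$$M=\frac2\sigma\ln\frac{2n^2(2/d)^n}{\sigma\varepsilon}=O\big(\ell\,(n\ell+\ln(1/\varepsilon))\big).$$

Let $N:(0,\infty)\to(0,\infty)$ be the continuous, piecewise power function with $N(\rho_2)=M$ and $xN'(x)/N(x)=b_k$. Here $k$ is the largest index with $s_k\le x$, or $k=2$ if there is none. Then $N(x)/\sqrt x$ is non-decreasing everywhere, and $N(x)/x^{b_k}$ is non-decreasing for $x\ge s_k$.

Define $x_j$ by $N(x_j)=j$, and let $G(\zeta)=\prod_{j\ge1}(1-\zeta/x_j)$. The product converges because $b_n<1$. We claim that

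$$|G(\zeta)|\le\frac2\sigma\,e^{-\sigma M/2}\quad\text{for }\zeta\in Z.\tag{6}$$

For fixed $|\zeta|$, the modulus of each factor increases with $|\arg\zeta|$. So it suffices to consider $\zeta=re^{i\varphi}$ with $r\ge\rho_k$ and $\varphi=\theta_k+\sigma\in[\sigma,\pi/2)$. Write $b=b_k$ and

$$\kappa(x)=\operatorname{Re}\frac1{1-x/\zeta}=\frac{1-(x/r)\cos\varphi}{|1-x/\zeta|^2}.$$

Differentiation shows that $\ln|1-\zeta/y|=\int_y^\infty\kappa(x)\,dx/x$ for $y>0$. Hence

$$\ln|G(\zeta)|=\int_0^\infty\lfloor N(x)\rfloor\,\kappa(x)\,\frac{dx}x .$$

The kernel $\kappa$ is positive below $x^*=r/\cos\varphi$ and negative above it. The integral therefore exceeds the same integral without the floor by at most

$$-\int_{x^*}^\infty\kappa(x)\frac{dx}x=-\ln\sin\varphi\le\ln(2/\sigma).$$

Next, compare $N$ with the pure power $N^*(x)=N(x^*)(x/x^*)^b$. We have $N\le N^*$ on $[s_k,x^*]$ and $N\ge N^*$ beyond $x^*$. Thus $(N-N^*)\kappa\le0$ on $[s_k,\infty)$. On $(0,s_k)$ we have $0\le\kappa\le2$, so

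$$\int_0^{s_k}(N-N^*)\,\kappa\,\frac{dx}x\le4N(s_k)\le4N(r)\sqrt{s_k/r}\le\frac\sigma2N(r).$$

For the pure power, we use Euler's integral

$$\int_0^\infty\frac{v^{b-1}}{1+ve^{i\psi}}\,dv=\frac{\pi e^{-ib\psi}}{\sin\pi b}\qquad(0<b<1,\ |\psi|<\pi)$$

with $\psi=\pi-\varphi$. Since $b(\pi-\varphi)=\pi/2+b\sigma$, it gives

$$\int_0^\infty N^*\kappa\,\frac{dx}x=-N^*(r)\,\frac{\pi\sin(b\sigma)}{\sin\pi b}\le-\sigma N(r).$$

Adding these estimates and using $N(r)\ge M$ proves (6).

*Step 3: truncation.* Let $X=6n$ and define the scheme

$$q(\zeta)=(1-\zeta/X)^{\lceil8nN(X)\rceil}\prod_{x_j\le X}(1-\zeta/x_j).$$

The step sizes are the reciprocals of its roots, with multiplicity.

For $\zeta\in Z$, we have $|\zeta|\le3$ and $\operatorname{Re}\zeta\ge|\zeta|/n$. This implies

$$\ln|1-\zeta/X|\le-\frac{\operatorname{Re}\zeta}{2X},\qquad\ln|1-\zeta/x|\ge-\frac{2\operatorname{Re}\zeta}{x}\quad(x>X).$$

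Furthermore,

$$\sum_{x_j>X}\frac1{x_j}\le\int_X^\infty\frac{N(x)}{x^2}\,dx=\frac{N(X)}{(1-b_n)X}\le\frac{2nN(X)}X .$$

So the added factor is no larger in modulus than the omitted product, and $|q|\le|G|$ on $Z$.

The degree of $q$ is $O(nN(X))$. To bound it, note that exactly $\lfloor n/k\rfloor-\lfloor n/(k+1)\rfloor$ integers $h$ satisfy $\lfloor n/h\rfloor=k$. For $k<n$, this number times $\ln(1/p)$ equals $\ln(s_{k+1}/s_k)$. For $k=n$, the number is $1$, and $X/s_n=O(n^2\ell^4/p)$. Integrating the exponent of $N$ from $s_2$ to $X$, and using $N(s_2)\le M$, gives

$$N(X)\le M\cdot O(n^2\ell^4)\cdot p^{-E(n)-\sigma n}.$$

Since $p^{-\sigma n}=2$ and $n\le\ell$, the degree is as claimed.

*Step 4: from eigenvalues to the matrix.* Fix $P\in\mathcal M(n,p)$, and list the eigenvalues $z_1,\dots,z_{|S|}$ of $L$ with algebraic multiplicity. By telescoping and the Cayley–Hamilton theorem,

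$$(\zeta I-L)^{-1}=\sum_{j=1}^{|S|}\frac{\prod_{i<j}(L-z_iI)}{\prod_{i\le j}(\zeta-z_i)} .$$

Let $\Gamma$ be the boundary of the union of the open discs of radius $d$ around the non-zero eigenvalues. By Step 1, $\Gamma\subseteq Z$. It has length at most $2\pi nd$ and distance at least $d$ from every eigenvalue.

In the maximum row sum norm, $\|L-z_iI\|_\infty\le2$. Hence the resolvent has norm at most $(n/d)(2/d)^{n-1}$ on $\Gamma$. Since $q(0)=1$, Cauchy's formula, (6), and the choice of $M$ give

$$\operatorname{err}(q,P)\le\|q(L)-\Pi\|_\infty=\Big\|\frac1{2\pi i}\oint_\Gamma q(\zeta)(\zeta I-L)^{-1}d\zeta\Big\|_\infty\le n^2(2/d)^n\max_Z|q|\le\varepsilon.\qquad\square$$
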